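# A Short Proof of Strong Convergence for an Inertial Viscosity Algorithm under the NST\*-Condition, with an Application to Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thongpaen, Inthakon, Leerapun and Suantai introduced an inertial viscosity algorithm for two countable families of nonexpansive mappings on a real Hilbert space. We give a short, self-contained proof of its strong convergence. We assume that the families have a common fixed point and satisfy the NST\*-condition, that the relaxation parameters stay away from 0 and 1, that the viscosity parameters $\alpha_k$ tend to zero with divergent sum, and that the inertial displacement is $o(\alpha_k)$. These are the original hypotheses, without a lower bound on $\alpha_k$ that contradicts $\alpha_k\to0$. The proof examines the iterates at the record times of one real sequence. It has no case distinction and needs neither Xu's lemma, Maingé's lemma nor the demiclosedness principle. The convergence theorems for convex bilevel optimization follow under their usual smoothness, convexity and step size assumptions.

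**Keywords:** convex bilevel optimization; viscosity approximation; common fixed point; nonexpansive mappings; NST\*-condition

## 1. Introduction

A classifier for medical data, such as records of breast cancer or heart disease, is often trained by minimizing a regularized loss. When the loss has several minimizers, a second criterion is used to choose among them. This leads to the convex bilevel problem

$$\min_{x\in\Gamma}\mathcal F(x),\qquad \Gamma=\operatorname*{arg\,min}_{x\in\mathcal H}\{\phi(x)+\psi(x)\},\tag{1}$$

where $\mathcal H$ is a real Hilbert space, $\mathcal F$ is smooth and strongly convex, $\phi$ is smooth and convex, and $\psi$ is proper, convex and lower semicontinuous.

In 2017, Sabach and Shtern [1] solved (1) by BiG-SAM, which averages a gradient step for $\mathcal F$ with a forward–backward step for $\phi+\psi$. Shehu et al. [2] added an inertial term, and Duan and Zhang [3] studied alternated and multi-step inertia. Since $\Gamma$ is the fixed point set of the forward–backward operator, these methods belong to the viscosity framework of Moudafi [4].

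In 2022, Thongpaen et al. [5] proposed an inertial viscosity method for two families of nonexpansive mappings (Algorithm 1 below). Their main result, [5, Theorem 1], asserts strong convergence when both families satisfy the NST\*-condition of Nakajo et al. [6]. Its proof applies Xu's lemma [7] when the distance to the solution is eventually nonincreasing. In the opposite case it repeats the estimates along the indices supplied by Maingé's lemma [8].

Two points in [5] need attention. First, the printed hypotheses include both $0<a<\alpha_k$ and $\alpha_k\to0$, so the statement is vacuous when read literally. We delete the bound involving $a$ and prove the resulting stronger statement. Second, the second case of the proof infers membership in the common fixed point set from small residuals along a subsequence. The NST\*-condition does not justify this inference (Example 1).

The closest earlier results known to us are those of Aoyama, Kimura and Kohsaka [9, Theorem 4.1] and of Aoyama and Kohsaka [10]. They treat Halpern and viscosity iterations under condition (Z), which is stronger than the NST\*-condition and does pass to subsequences [9, Lemma 3.6]. The proof in [9] also has two cases and uses the lemmas of Xu and Maingé, and the same division appears in recent work [11, Theorem 4.3]. Saejung and Yotkaew [12] shortened such arguments by moving the case distinction into a scalar lemma. Its hypothesis is tested on single steps along subsequences, so it meets the same obstacle under the NST\*-condition.

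Our aim is to replace this machinery by one elementary device. Let $a_k$ be the squared distance from the $k$-th iterate to the solution, fix $\delta>0$, and consider the times at which

$$a_k+\delta(\alpha_1+\dots+\alpha_{k-1})$$

reaches its running maximum. This sequence tends to infinity, so there are always infinitely many such times and no cases arise. Moreover, each such time controls a whole block of preceding steps, which is what the NST\*-condition requires.

These record times are a variant of Maingé's index [8], and adding a small tilt to force a maximum is a familiar idea from maximum principles. We have not found the two combined in this setting. Lemma 1 is a Hilbert space instance of Bruck's estimate for convex combinations of approximate fixed points [13]. Lemma 2 adapts the padding of a subsequence by a fixed point from [9, Lemma 3.6], with linear interpolation in place of jumps.

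The paper is arranged as follows. Section 2 contains the definitions and two short lemmas. Section 3 proves the convergence theorem, Section 4 applies it to bilevel problems, and Section 5 concludes.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A mapping $T:\mathcal H\to\mathcal H$ is *nonexpansive* if it is 1-Lipschitz, and a *$\gamma$-contraction* if it is $\gamma$-Lipschitz with $0\le\gamma<1$. The fixed point set $F(T)$ of a nonexpansive mapping is closed and convex. For $u,v\in\mathcal H$ and $r\in[0,1]$,

$$\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle,\tag{2}$$

$$\|ru+(1-r)v\|^2=r\|u\|^2+(1-r)\|v\|^2-r(1-r)\|u-v\|^2.\tag{3}$$

Let $\Gamma$ be nonempty, closed and convex, with metric projection $P_\Gamma$, and let $f$ be a contraction. Then $P_\Gamma f$ is a contraction, so it has a unique fixed point $x^\star$. By the characterization of the projection,

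$$\langle f(x^\star)-x^\star,u-x^\star\rangle\le0\qquad\text{for all }u\in\Gamma.\tag{4}$$

These standard facts can be found in [14].

**Definition 1** (see [5,6]). A sequence $\{T_k\}$ of nonexpansive mappings with a common fixed point satisfies the *NST\*-condition* if, for every bounded sequence $\{v_k\}$ with

$$\|v_{k+1}-v_k\|\to0\quad\text{and}\quad\|v_k-T_kv_k\|\to0,$$

all weak cluster points of $\{v_k\}$ lie in $\bigcap_kF(T_k)$.

Condition (Z) is the same requirement without the premise $\|v_{k+1}-v_k\|\to0$.

**Example 1.** On $\mathbb R$, let $T_k=0$ for odd $k$ and $T_k=I$ for even $k$. The two limits in Definition 1 force $v_k\to0$, so the NST\*-condition holds, with $\bigcap_kF(T_k)=\{0\}$. However, the point $1$ has zero residual along the even indices.

Thus small residuals at isolated indices are not enough. The next two lemmas show that small residuals on long blocks of indices are enough.

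**Lemma 1.** *Let $T$ be nonexpansive with $T0=0$. For all $u\in\mathcal H$ and $t\in[0,1]$,*

$$\|tu-T(tu)\|^2\le2\|u\|\,\|u-Tu\|.$$

**Proof.** Put $A=I-T$ and $v=tu$. Nonexpansiveness and the Cauchy–Schwarz inequality give $\langle Au-Av,u-v\rangle\ge0$. As $u-v=(1-t)u$, we get $\langle Av,u\rangle\le\langle Au,u\rangle$, which is also trivially true for $t=1$. Squaring $\|v-Av\|=\|Tv\|\le\|v\|$ now yields

$$\|Av\|^2\le2t\langle Av,u\rangle\le2t\langle Au,u\rangle\le2\|u\|\,\|Au\|.\qquad\square$$

**Lemma 2.** *Let $\{T_k\}$ satisfy the NST\*-condition. Suppose that $u_j\rightharpoonup u$, that $n_j\to\infty$, and that*

$$\lim_{j\to\infty}\|u_j-T_{n_j-i}\,u_j\|=0\qquad\text{for every fixed }i\ge1.$$

*Then $u\in\bigcap_kF(T_k)$.*

**Proof.** After a translation, we may assume that $0$ is a common fixed point. Put $n_0=0$. Passing to a subsequence, we may also assume that $n_j-2j>n_{j-1}$ and

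$$\|u_j-T_ku_j\|\le1/j\qquad\text{for all }k\in B_j:=\{n_j-2j,\dots,n_j-1\}.$$

Indeed, each $j$ imposes finitely many requirements, and all sufficiently late terms meet them. The blocks $B_j$ are disjoint. Define

$$v_k=\Big(1-\frac{|k-(n_j-j)|}{j}\Big)u_j\quad\text{for }k\in B_j,\qquad v_k=0\quad\text{for all other }k.$$

So $v_k$ moves in equal steps from $0$ to $u_j$ and back. Let $M=\sup_j\|u_j\|<\infty$. For $k\in B_j$, the definition and Lemma 1 give

$$\|v_{k+1}-v_k\|\le M/j,\qquad\|v_k-T_kv_k\|^2\le2M/j.$$

Outside the blocks, both left-hand sides vanish. Hence the NST\*-condition applies to the bounded sequence $\{v_k\}$, and $u$ is one of its weak cluster points because $v_{n_j-j}=u_j$. $\square$

## 3. Main Results

We study the following method, which is Algorithm 6 of [5].

---

**Algorithm 1** Inertial viscosity method for two families of nonexpansive mappings

1: **Input.** Take $x_0,x_1\in\mathcal H$, a $\gamma$-contraction $f:\mathcal H\to\mathcal H$, and parameters $\alpha_k,\beta_k,\xi_k\in(0,1)$, $\eta_k>0$, $\theta_k\ge0$.

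2: For $k\ge1$, choose $\mu_k\in[0,\theta_k]$ with $\mu_k\|x_k-x_{k-1}\|\le\eta_k$.

3: Compute

$$\begin{cases}z_k=x_k+\mu_k(x_k-x_{k-1}),\\ y_k=\beta_kz_k+(1-\beta_k)T_kz_k,\\ w_k=\xi_ky_k+(1-\xi_k)S_ky_k,\\ x_{k+1}=\alpha_kf(w_k)+(1-\alpha_k)w_k.\end{cases}$$

---

The parameters are subject to the following conditions, in which $b,\hat b,c,\hat c$ are constants:

- **(C1)** $0<b<\beta_k<\hat b<1$ and $0<c<\xi_k<\hat c<1$;
- **(C2)** $\alpha_k\to0$ and $\sum_{k=1}^\infty\alpha_k=+\infty$;
- **(C3)** $\eta_k/\alpha_k\to0$.

In this section, $\{T_k\}$ and $\{S_k\}$ are sequences of nonexpansive mappings of $\mathcal H$ into itself with

$$\Gamma:=\bigcap_kF(T_k)\cap\bigcap_kF(S_k)\ne\emptyset.$$

Let $x^\star=P_\Gamma f(x^\star)$ and $\kappa=\min\{b(1-\hat b),c(1-\hat c)\}>0$, and write

$$a_k=\|x_k-x^\star\|^2,\qquad h_k=\langle f(x^\star)-x^\star,x_k-x^\star\rangle,\qquad d_k=\|z_k-T_kz_k\|^2+\|y_k-S_ky_k\|^2.$$

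**Lemma 3.** *Under (C1)–(C3), the sequence $\{x_k\}$ is bounded, $\|x_{k+1}-w_k\|\to0$, and there are numbers $\varepsilon_k\to0$ such that*

$$a_{k+1}-a_k+\kappa d_k\le2\alpha_k\big[h_{k+1}-(1-\gamma)a_{k+1}+\varepsilon_k\big]\qquad(k\ge1).\tag{5}$$

**Proof.** Apply (3) to $y_k-x^\star$ and to $w_k-x^\star$. Since $T_k$ and $S_k$ are nonexpansive and fix $x^\star$, and $\|z_k-x_k\|\le\eta_k$, we get

$$\|w_k-x^\star\|^2+\kappa d_k\le\|z_k-x^\star\|^2\le(\sqrt{a_k}+\eta_k)^2.\tag{6}$$

Put $M=\big(\|f(x^\star)-x^\star\|+\sup_k\eta_k/\alpha_k\big)/(1-\gamma)$. By the contraction property and (6),

$$\begin{aligned}\sqrt{a_{k+1}}&\le\big(1-(1-\gamma)\alpha_k\big)\|w_k-x^\star\|+\alpha_k\|f(x^\star)-x^\star\|\\&\le\big(1-(1-\gamma)\alpha_k\big)\sqrt{a_k}+(1-\gamma)\alpha_kM\le\max\{\sqrt{a_k},M\}.\end{aligned}$$

Hence $\{x_k\}$ and $\{w_k\}$ are bounded, and $x_{k+1}-w_k=\alpha_k(f(w_k)-w_k)\to0$.

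Next, (2) gives

$$a_{k+1}\le\|w_k-x^\star\|^2+2\alpha_k\langle f(w_k)-w_k,x_{k+1}-x^\star\rangle.$$

Since $f-I$ is 2-Lipschitz, replacing $w_k$ by $x_{k+1}$ changes the inner product by at most $2\|x_{k+1}-w_k\|\sqrt{a_{k+1}}$. Since $f$ is a $\gamma$-contraction,

$$\langle f(x_{k+1})-x_{k+1},x_{k+1}-x^\star\rangle\le h_{k+1}-(1-\gamma)a_{k+1}.$$

Together with (6), this proves (5) with

$$\varepsilon_k=\frac{\eta_k}{2\alpha_k}\big(2\sqrt{a_k}+\eta_k\big)+2\|x_{k+1}-w_k\|\sqrt{a_{k+1}}\to0.\qquad\square$$

We can now prove the convergence theorem.

**Theorem 1.** *Let $\{T_k\}$ and $\{S_k\}$ be sequences of nonexpansive mappings of $\mathcal H$ into itself that satisfy the NST\*-condition, and let $\Gamma\ne\emptyset$. If (C1)–(C3) hold, then the sequence $\{x_k\}$ of Algorithm 1 converges strongly to $x^\star=P_\Gamma f(x^\star)$.*

**Proof.** Fix $\delta>0$ and put $s_k=a_k+\delta\sum_{l<k}\alpha_l$. By (C2), $s_k\to\infty$. Call $n$ a *record* if $s_k\le s_n$ for all $k\le n$, and let $R$ be the set of records. Thus

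$$a_{n-i}-a_n\le\delta(\alpha_{n-i}+\dots+\alpha_{n-1})\qquad(n\in R,\ 1\le i<n).\tag{7}$$

**Step 1. It suffices to bound $a_n$ at the records.** Let $n(m)$ maximize $s_k$ over $1\le k\le m$. Then $n(m)\in R$ and $s_m\le s_{n(m)}$. This inequality shows that $n(m)\to\infty$ and, as $n(m)\le m$, that $a_m\le a_{n(m)}$. So $R$ is infinite, and

$$\limsup_{m\to\infty}a_m\le\limsup_{n\in R}a_n.\tag{8}$$

**Step 2. The weak cluster points of $\{x_n\}_{n\in R}$ lie in $\Gamma$.** Fix $i\ge1$ and let $n\to\infty$ in $R$. The right-hand side of (5) is at most $K\alpha_k$ for some constant $K$. Summing (5) over $n-i\le k<n$ and using (7), we obtain

$$\kappa(d_{n-i}+\dots+d_{n-1})\le(K+\delta)(\alpha_{n-i}+\dots+\alpha_{n-1})\to0.$$

For every $k$, we have $\|z_k-x_k\|\le\eta_k$, and both $\|y_k-z_k\|$ and $\|w_k-y_k\|$ are at most $\sqrt{d_k}$. Also $\eta_k\to0$ and $\|x_{k+1}-w_k\|\to0$. Hence all consecutive distances in the fixed-length chain

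$$z_{n-i},\ y_{n-i},\ w_{n-i},\ x_{n-i+1},\ \dots,\ x_n$$

tend to zero. By nonexpansiveness,

$$\begin{aligned}\|x_n-T_{n-i}x_n\|&\le2\|x_n-z_{n-i}\|+\sqrt{d_{n-i}}\to0,\\ \|x_n-S_{n-i}x_n\|&\le2\|x_n-y_{n-i}\|+\sqrt{d_{n-i}}\to0.\end{aligned}$$

Since $i$ was arbitrary, Lemma 2, applied to each family, proves the claim.

**Step 3. Conclusion.** Choose records along which $h_n$ tends to $\limsup_{n\in R}h_n$ and $x_n$ converges weakly. Step 2 and (4) show that $\limsup_{n\in R}h_n\le0$. For a record $n\ge2$, (7) with $i=1$ and (5) with $k=n-1$ give

$$-\delta\alpha_{n-1}\le a_n-a_{n-1}\le2\alpha_{n-1}\big[h_n-(1-\gamma)a_n+\varepsilon_{n-1}\big].$$

Therefore $(1-\gamma)a_n\le\delta/2+h_n+\varepsilon_{n-1}$, and (8) yields

$$\limsup_{m\to\infty}a_m\le\frac{\delta}{2(1-\gamma)}.$$

As $\delta>0$ was arbitrary, $x_k\to x^\star$. $\square$

Taking $S_k=T_k$ gives the result for one family [5, Corollary 1], again without the lower bound on $\alpha_k$.

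**Corollary 1.** *Let $\{T_k\}$ be a sequence of nonexpansive mappings of $\mathcal H$ into itself with $\Gamma=\bigcap_kF(T_k)\ne\emptyset$ that satisfies the NST\*-condition. Under (C1)–(C3), Algorithm 1 with $S_k=T_k$ converges strongly to $x^\star=P_\Gamma f(x^\star)$.*

**Remark 1.** The formula for $z_k$ entered the proofs only through $\|z_k-x_k\|\le\eta_k$. Theorem 1 therefore holds for any choice of $z_k$ obeying this bound, including alternated and multi-step inertia as in [3].

## 4. Application to Convex Bilevel Optimization Problems

Consider the problem

$$\min_{x\in\Gamma}\mathcal F(x),\qquad\Gamma=\operatorname{arg\,min}(\phi_1+\psi_1)\cap\operatorname{arg\,min}(\phi_2+\psi_2),\tag{9}$$

under the following assumptions, for $i=1,2$:

- **(B1)** $\phi_i:\mathcal H\to\mathbb R$ is convex with $L_i$-Lipschitz gradient, $\psi_i:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\Gamma\ne\emptyset$;
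- **(B2)** $\mathcal F:\mathcal H\to\mathbb R$ is $\rho$-strongly convex with $L_{\mathcal F}$-Lipschitz gradient, and $0<\sigma<2/L_{\mathcal F}$;
- **(B3)** $\lambda_{i,k}\in(0,2/L_i)$ and $\lambda_{i,k}\to\lambda_i\in(0,2/L_i)$.

The range in (B2) contains the range $0<\sigma<2/(L_{\mathcal F}+\rho)$ used in [5]. We need three classical facts [14], in this section only.

- **(a)** If $\phi$ is convex with $L$-Lipschitz gradient, then $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$ (the Baillon–Haddad theorem).
- **(b)** For $\phi,\psi$ as in (B1), with $\nabla\phi$ being $L$-Lipschitz and $0<\lambda<2/L$, the operator $G_\lambda=\operatorname{prox}_{\lambda\psi}(I-\lambda\nabla\phi)$ is nonexpansive and $F(G_\lambda)=\operatorname{arg\,min}(\phi+\psi)$. The proximity operator is nonexpansive, and $q=\operatorname{prox}_{\lambda\psi}(x)$ if and only if $x-q\in\lambda\partial\psi(q)$.
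- **(c)** If $T$ is nonexpansive and $v_k-Tv_k\to0$, then every weak cluster point of $\{v_k\}$ lies in $F(T)$ (the demiclosedness principle).

**Theorem 2.** *Assume (B1)–(B3) and (C1)–(C3). Then Algorithm 1 with*

$$T_k=\operatorname{prox}_{\lambda_{1,k}\psi_1}(I-\lambda_{1,k}\nabla\phi_1),\qquad S_k=\operatorname{prox}_{\lambda_{2,k}\psi_2}(I-\lambda_{2,k}\nabla\phi_2),\qquad f=I-\sigma\nabla\mathcal F$$

*converges strongly to the unique solution of (9).*

**Proof.** By (a) and strong convexity,

$$\|f(x)-f(y)\|^2\le\big(1-\sigma\rho(2-\sigma L_{\mathcal F})\big)\|x-y\|^2,$$

so $f$ is a contraction. By (b), the mappings $T_k,S_k$ are nonexpansive and their common fixed point set is $\Gamma$.

To check the NST\*-condition, fix $i$ and omit it from the notation. If $q=G_{\lambda_k}x$, then $(x-q)/\lambda_k-\nabla\phi(x)\in\partial\psi(q)$, and hence

$$q=\operatorname{prox}_{\lambda\psi}\Big(q+\frac{\lambda}{\lambda_k}(x-q)-\lambda\nabla\phi(x)\Big).$$

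Comparing this with $G_\lambda x$ gives

$$\|G_{\lambda_k}x-G_\lambda x\|\le|1-\lambda/\lambda_k|\,\|x-G_{\lambda_k}x\|.$$

Thus $v_k-G_{\lambda_k}v_k\to0$ implies $v_k-G_\lambda v_k\to0$, and the NST\*-condition follows from (b) and (c).

By Theorem 1, $x_k\to x^\star\in\Gamma$. Here (4) reads $\langle\nabla\mathcal F(x^\star),u-x^\star\rangle\ge0$ for $u\in\Gamma$. Strong convexity then gives $\mathcal F(u)\ge\mathcal F(x^\star)+\frac\rho2\|u-x^\star\|^2$ on $\Gamma$, so $x^\star$ is the unique solution. $\square$

When the two inner problems coincide, we obtain the convergence of the method used for classification in [5, Algorithm 9].

**Theorem 3.** *Under the assumptions of Theorem 2, let $\phi_1=\phi_2=\phi$, $\psi_1=\psi_2=\psi$ and $\lambda_{1,k}=\lambda_{2,k}$. Then $\{x_k\}$ converges strongly to the unique solution of (1).*

## 5. Conclusions

We have proved that the inertial viscosity algorithm of Thongpaen et al. converges strongly when the two families have a common fixed point and satisfy the NST\*-condition, and the parameters satisfy (C1)–(C3). The proof consists of one estimate, read at the record times of a tilted distance sequence, and an interpolation lemma that applies the NST\*-condition to long blocks of indices. The records do the work of Xu's lemma, Maingé's lemma and the division into cases. The interpolation lemma supplies the passage to subsequences that was missing from the original argument.
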